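# Exact Degrees of Freedom below K/2 for Algebraically Independent Cross Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stotz and Bölcskei showed that a constant single-antenna $K$-user interference channel (IC) has $K/2$ degrees of freedom (DoF) if certain monomials in its gains are linearly independent over $\mathbb Q$. When independence holds only up to degree $d$, their argument bounds the loss by $K^2(K-1)/(2d+2)$. We determine the worst-case loss exactly for real Gaussian ICs with $K\ge3$ users and algebraically independent cross gains: it is $K/(4d+6)$ for every $d\ge0$. For $K=3$ the assumption on the cross gains is not needed. Our second main result gives the entire DoF region when the cross gains are algebraically independent and each direct gain either lies outside the field they generate or belongs to a class of Laurent polynomials described by walks in the channel. Finally, we exhibit three-user ICs, with relations of arbitrarily high degree, whose DoF strictly increase when the direct gains are multiplied by any rational number other than $0$ and $\pm1$.

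## I. Introduction

Interference alignment [2] achieves $K/2$ DoF in almost all constant single-antenna $K$-user ICs [3], [5]. Stotz and Bölcskei [1] found an explicit sufficient condition, their Condition $(*)$. It requires that, for each user, the monomials in the cross gains and their products with the direct gain be linearly independent over $\mathbb Q$. Gül et al. [6] later gave a condition for $1/2$ DoF per user that is sufficient for all channel matrices and necessary for almost all.

Less is known about the number of DoF when these conditions fail. Fully connected rational matrices with $K\ge3$ have fewer than $K/2$ DoF [4], and [1, Sec. X] relates their exact DoF to hard problems in additive combinatorics. On the positive side, [1, Sec. VII] shows that Condition $(*)$ restricted to degree $d$, with no restriction on the coefficients, yields

$$\mathsf{DoF}(\mathbf H)\ \ge\ \frac K2-\frac{K^2(K-1)}{2(d+1)}. \tag{1}$$

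This bound is vacuous unless $d\ge K(K-1)$. We ask how far it can be improved.

*Contributions.* Our first main contribution is the optimal form of (1) for algebraically independent cross gains, and hence for almost all cross gains. The bound can be raised to $K(d+1)/(2d+3)$, and for every $K\ge3$ and $d\ge0$ we construct channels with exactly this many DoF. For $K=3$ the improved bound holds under the hypothesis of (1) alone. We do not know whether this is so for $K\ge4$.

Our second main contribution is the exact DoF region of a family of fully connected channels that violate Condition $(*)$. The cross gains are again algebraically independent, and each relation for a direct gain is described by a walk through the channel. Each relation adds one linear inequality to the description of the region. The converse applies to all codes. We are not aware of an earlier published fully connected real three-user IC whose DoF are known exactly and lie strictly between $1$ and $3/2$.

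We also show that the degrees of the relations do not determine the DoF in general. In a three-user family, every rational coefficient other than $0$ and $\pm1$ increases the DoF, however large the degree.

The closest earlier results are the following. Our three-user achievability scheme is a symmetrized form of that in [2], whose optimality among vector-space strategies at finite diversity was studied by Bresler and Tse [8]. Our converse for walks of length one is due to Cadambe and Jafar [7]. Bounds of the form $n/(2n+1)$ from chains of alignment constraints occur in index coding [9], [10] and in multi-antenna ICs [11]. Sumset inequalities were applied to DoF converses in [4]–[6]. Two ingredients make the bounds meet here: inputs built from polynomials that vanish on an interpolation set, and a chain inequality in which a random variable may be repeated at no cost.

*Notation.* Logarithms are to base $2$. We write $H(\cdot)$ for entropy and $h(\cdot)$ for differential entropy. Discrete random variables take finitely many values. User indices are read modulo $K$.

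*Outline of the paper.* Section II gives the system model, and Section III states the two main results. Section IV collects preparatory material. Section V develops the inner and outer bounds, which are combined in Section VI. Section VII treats rational coefficients, and Section VIII gives an application to integer channel matrices.

## II. System model

The channel is

$$Y_i=\sqrt{\mathsf{snr}}\sum_{j=1}^K h_{ij}X_j+Z_i,\qquad i=1,\dots,K,$$

with $K\ge3$, i.i.d. standard Gaussian noise, and average power at most $1$ for each codeword. The real matrix $\mathbf H=(h_{ij})$ is known to all terminals. It is *fully connected*, meaning that no entry is zero. The $h_{ii}$ are the *direct gains*, and $\check{\mathbf h}$ is the vector of the *cross gains* $h_{ij}$, $i\ne j$.

The DoF region $\mathcal D(\mathbf H)$ is the closure of the set of limits $\boldsymbol\delta=(\delta_1,\dots,\delta_K)$ of $(R_1,\dots,R_K)/(\frac12\log\mathsf{snr})$. Here the rate tuples are achievable and $\mathsf{snr}\to\infty$ along some sequence. The maximum of $\sum_i\delta_i$ over $\mathcal D(\mathbf H)$ is the quantity $\mathsf{DoF}(\mathbf H)$ of [1].

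## III. The optimal non-asymptotic bound and exact DoF regions

The hypothesis of (1) is the following.

**Condition $(*_d)$.** For each $i$, the numbers $f(\check{\mathbf h})$, for monomials $f$ of degree at most $d+1$, together with the numbers $h_{ii}f(\check{\mathbf h})$, for monomials $f$ of degree at most $d$, are linearly independent over $\mathbb Q$.

**Theorem 1.** *Let $K\ge3$ and $d\ge0$.*

*Achievability: Suppose that $\mathbf H$ satisfies $(*_d)$, and that either $K=3$ or the cross gains are algebraically independent over $\mathbb Q$. Then*

$$\mathsf{DoF}(\mathbf H)\ \ge\ K\,\frac{d+1}{2d+3}=\frac K2-\frac K{4d+6}. \tag{2}$$

*Converse: For every choice of algebraically independent cross gains, there are direct gains such that $(*_d)$ holds and (2) is an equality.*

*Proof:* See Section VI. ∎

**Remark 1.** For algebraically independent cross gains, the minimum of $\mathsf{DoF}(\mathbf H)$ over all nonzero direct gains is exactly $K/3$. To see this, scale the rows and columns by $2K$ numbers that are algebraically independent over the field generated by the entries of $\mathbf H$. This preserves the DoF [4, Lem. 1] and the algebraic independence of the cross gains, and it enforces $(*_0)$. Now apply Theorem 1 with $d=0$.

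For the second result, define a *walk of length $n\ge1$* to be a sequence of users

$$j_0,\ l_1,\ j_1,\ \dots,\ l_n,\ j_n$$

in which $j_{m-1},l_m,j_m$ are distinct for each $m$. Step $m$ passes from transmitter $j_{m-1}$ to transmitter $j_m$ through a receiver $l_m$ at which both interfere. Put

$$\gamma_m=\prod_{k=m+1}^n\frac{h_{l_kj_{k-1}}}{h_{l_kj_k}},\qquad 0\le m\le n.$$

A *gain* of the walk is a number of one of two forms:

- $\gamma=\sum_{m\in\mathcal M}\gamma_m$, where $0\in\mathcal M\subseteq\{0,\dots,n-1\}$, $j_m=j_0$ for all $m\in\mathcal M$, and distinct elements of $\mathcal M$ differ by at least $3$;
- $\gamma=-\gamma_0$, provided that $n\ge2$.

The basic case is the Laurent monomial $\gamma=\gamma_0$.

The walk *generates* $h_{ii}$ if $j_0=i\ne j_n$ and $h_{ii}=\gamma h_{ij_n}$ for one of its gains $\gamma$. Such a walk is *reduced* if no pair $(l_k,j_k)$ equals $(i,j_n)$ or any pair $(l_m,j_{m-1})$. In other words, nothing cancels in the expression for $\gamma_0h_{ij_n}$.

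**Theorem 2.** *Let the cross gains be algebraically independent over $\mathbb Q$. Suppose that each direct gain either lies outside $\mathbb Q(\check{\mathbf h})$ or is generated by a reduced walk. Then $\mathcal D(\mathbf H)$ is the set of $\boldsymbol\delta\ge0$ such that*

$$\delta_l+\delta_j\le1\qquad\text{for all }l\ne j, \tag{3}$$

*and such that, for each user $i$ of the second kind, with walk $j_0,l_1,\dots,l_n,j_n$,*

$$\delta_i+\sum_{m=1}^n(\delta_{l_m}+\delta_{j_m})\le n. \tag{4}$$

*Proof:* See Section VI. ∎

The walks and their lengths may differ between users. The excluded case $\gamma=-\gamma_0$ with $n=1$ becomes, after deleting links and scaling, the matrix $\mathbf H_{-1}$ of [1, Sec. X]. We do not determine the DoF of that matrix.

## IV. Preparatory material

### A. Discrete inputs and rational subspaces

For independent discrete real random variables $W_1,\dots,W_K$, put

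$$J_i=\sum_{j\ne i}h_{ij}W_j,\qquad S_i=h_{ii}W_i+J_i.$$

We use the achievability result [1, Prop. 1] in its per-user form [6, Prop. 1]. For every $\mathbf H$ and every $\rho>0$ with $\rho\ge\max_iH(S_i)$, it gives

$$\left(\frac{H(S_i)-H(J_i)}{\rho}\right)_{i=1}^K\in\mathcal D(\mathbf H). \tag{5}$$

Note that $H(S_i)-H(J_i)=I(W_i;S_i)$.

**Lemma 1.** *Let $\mathcal A_i,\mathcal B_i$ be finite-dimensional $\mathbb Q$-subspaces of $\mathbb R$ such that $h_{ij}\mathcal A_j\subseteq\mathcal B_i$ for $i\ne j$ and $h_{ii}\mathcal A_i\cap\mathcal B_i=\{0\}$. If $\rho>0$ and $\rho\ge\dim\mathcal A_i+\dim\mathcal B_i$ for all $i$, then $(\dim\mathcal A_i/\rho)_i\in\mathcal D(\mathbf H)$.*

*Proof:* Let $W_j$ be uniform on the combinations of a fixed basis of $\mathcal A_j$ with coefficients in $\{1,\dots,M\}$. Then $S_i$ determines $W_i$, so $I(W_i;S_i)=\dim\mathcal A_i\log M$. In a fixed basis of $h_{ii}\mathcal A_i+\mathcal B_i$, the coordinates of $S_i$ are $O(M)$ and have bounded denominators. Hence $H(S_i)\le\rho\log M+O(1)$. Apply (5) and let $M\to\infty$. ∎

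### B. Sumset inequalities in the presence of noise

Our converse works directly with codewords of length $T$. For a discrete random vector $U\in\mathbb R^T$ and an independent standard Gaussian vector $Z$, let

$$\mathsf H(U)=h(\sqrt{\mathsf{snr}}\,U+Z)-h(Z).$$

For independent $U$ and $V$, let

$$\iota(U,V)=\mathsf H(U+V)-\mathsf H(V)=I\big(U;\sqrt{\mathsf{snr}}\,(U+V)+Z\big).$$

The next lemma consists of standard facts. Parts (b) and (c) are forms of the Kaimanovich–Vershik inequality [12], and (d) is the entropic Ruzsa triangle inequality [13], [14].

**Lemma 2.** *Let $U,V,W$ be independent.*

(a) *$|\mathsf H(cU)-\mathsf H(U)|\le T\,\big|\log|c|\big|$ for $c\ne0$.*

(b) *$0\le\iota(U,V+W)\le\iota(U,V)\le\mathsf H(U)$.*

(c) *$\iota(U,W)\le\iota(U,V)+\iota(V,W)$.*

(d) *$\iota(-U,W)\le\iota(U,V)+\iota(V,W)+T$.*

(e) *If the pair $(U,U')$, $V$, and $V'$ are independent, with $U$ and $U'$ possibly dependent, then $\iota(U+U',V+V')\le\iota(U,V)+\iota(U',V')+T/2$.*

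*Proof:* By symmetry of the noise, $\mathsf H(-U)=\mathsf H(U)$. For $c\ge1$, data processing gives $\mathsf H(cU)\ge\mathsf H(U)$. Enlarging the noise from $Z$ to $cZ$ increases differential entropy, so $\mathsf H(cU)\le\mathsf H(U)+T\log c$. This proves (a).

Part (b) is data processing. It implies $\mathsf H(U+W)\le\mathsf H(U+V+W)\le\iota(U,V)+\mathsf H(V+W)$, which is (c).

For (d), let $\tilde U,\tilde V,\tilde W$ be the three vectors scaled by $\sqrt{\mathsf{snr}}$, each with its own standard Gaussian noise added. Then

$$h(\tilde W-\tilde U)+h(\tilde V)\le h(\tilde W-\tilde U,\tilde U+\tilde V)\le h(\tilde V+\tilde W)+h(\tilde U+\tilde V).$$

Doubling the noise variance increases a differential entropy by between $0$ and $T/2$, and (d) follows.

For (e), halving $\mathsf{snr}$ decreases the left-hand side by at most $T/2$. The resulting observation is equivalent to the sum of $\sqrt{\mathsf{snr}}(U+V)+Z$ and $\sqrt{\mathsf{snr}}(U'+V')+Z'$, with $Z'$ an independent copy of $Z$. These two observations are conditionally independent given $(U,U')$. Their joint mutual information with $(U,U')$ is therefore at most $\iota(U,V)+\iota(U',V')$. ∎

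## V. The cornerstones of the proofs

### A. Polynomials vanishing on an interpolation set

The scheme of [1] uses all polynomials of degree at most $d$ in the cross gains. Polynomials of much larger degree align better, but a relation $h_{ii}Q=P$ then makes signal and interference overlap. We remove the overlap by requiring all polynomials to vanish on a common finite set. Multiplication by a cross gain preserves this requirement, so the signal and interference spaces lose the same number of dimensions.

Given positive weights $\mu_{lj}$ for the cross gains, let $\deg_\mu$ denote the weighted degree of a polynomial, that is, the largest weight of its monomials.

**Proposition 1.** *Let the cross gains be algebraically independent. Let $\boldsymbol\delta\ge0$ be rational, with $\mu_{lj}:=1-\delta_l-\delta_j>0$ for $l\ne j$. Suppose that, for each $i$, either $h_{ii}\notin\mathbb Q(\check{\mathbf h})$, or $h_{ii}=P_i/Q_i$ for coprime $P_i,Q_i\in\mathbb Q[\check{\mathbf h}]$ with*

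$$\deg_\mu Q_i\ge\delta_i\quad\text{or}\quad\deg_\mu P_i\ge1-\delta_i. \tag{6}$$

*Then $\boldsymbol\delta\in\mathcal D(\mathbf H)$.*

*Proof:* Let $\rho$ be a common denominator of the $\delta_i$. Choose $x\in\mathbb R$ transcendental over the field generated by the entries of $\mathbf H$. Then $\mathcal R=\mathbb Q[x,\check{\mathbf h}]\subset\mathbb R$ is a polynomial ring. Give $x$ weight $1$ and give $h_{lj}$ the positive integer weight $\rho\mu_{lj}$.

Let $\mathcal R_m$ be the space of polynomials of weighted degree at most $m$, and let $\nu(m)$ count the monomials of weight exactly $m$. Since $x$ has weight $1$, the function $\nu$ is positive and nondecreasing. It grows at most polynomially. For any $\varepsilon>0$ we can therefore choose $m$ with

$$\nu(m+\rho)\le(1+\varepsilon)\nu(m).$$

No nonzero polynomial vanishes at all the rational points where every $Q_i$ is nonzero. The evaluations at these points thus span the dual of $\mathcal R_m$. Select a set $\Pi$ of such points for which evaluation $\mathcal R_m\to\mathbb Q^\Pi$ is bijective.

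For $0\le k\le\rho$, let

$$\mathcal I_k=\{f\in\mathcal R_{m+k}: f|_\Pi=0\}.$$

Evaluation is surjective on $\mathcal R_{m+k}$, so $\dim\mathcal I_k=\nu(m+1)+\dots+\nu(m+k)$. Consequently,

$$k\nu(m)\le\dim\mathcal I_k\le(1+\varepsilon)k\nu(m). \tag{7}$$

Take $\mathcal A_j=\mathcal I_{\rho\delta_j}$ and $\mathcal B_l=\mathcal I_{\rho(1-\delta_l)}$. The choice of weights gives $h_{lj}\mathcal A_j\subseteq\mathcal B_l$.

Suppose that $h_{ii}f=g$ with $0\ne f\in\mathcal A_i$ and $g\in\mathcal B_i$. Comparing coefficients of the powers of $x$ shows that $h_{ii}\in\mathbb Q(\check{\mathbf h})$. Then $P_if=Q_ig$, and unique factorization gives $f=Q_if'$ and $g=P_if'$ for a nonzero $f'\in\mathcal R$.

The polynomial $f'$ vanishes on $\Pi$, because $Q_i$ has no zero there. Its weighted degree is at most

$$m+\rho\min\{\delta_i-\deg_\mu Q_i,\ 1-\delta_i-\deg_\mu P_i\}\le m.$$

Thus $f'\in\mathcal I_0=\{0\}$, a contradiction.

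Lemma 1 and (7) now give $\boldsymbol\delta/(1+\varepsilon)\in\mathcal D(\mathbf H)$. Let $\varepsilon\to0$. ∎

### B. A chain inequality with repeated variables

In this subsection $\mathbf H$ is any fully connected matrix. Fix $\mathsf{snr}\ge1$ and a code of length $T$. Let $X_j\in\mathbb R^T$ be the codewords of independent uniform messages, and put

$$b=\tfrac T2\log\mathsf{snr},\qquad a_j=\mathsf H(X_j),\qquad s_l=\mathsf H\Big(\sum_{j\ne l}h_{lj}X_j\Big),$$

$$r_i=I(X_i;Y_i)=\iota\Big(h_{ii}X_i,\sum_{j\ne i}h_{ij}X_j\Big).$$

We write $\lesssim$ for an inequality that holds up to an additive term $CT$, where $C$ does not depend on the code, $T$, or $\mathsf{snr}$.

The power constraint gives $r_l+s_l\lesssim b$. Lemma 2(a),(b) give $r_j\lesssim a_j\lesssim s_l$ for $l\ne j$. Hence

$$0\lesssim s_l-a_j\lesssim b-r_l-r_j\qquad(l\ne j). \tag{8}$$

By Fano's inequality, a bound $\sum_iw_ir_i\lesssim wb$ with all $w_i\ge0$ implies $\sum_iw_i\delta_i\le w$ on $\mathcal D(\mathbf H)$. In particular, (8) gives (3).

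**Proposition 2.** *Let $\gamma$ be a gain of a walk $j_0,l_1,\dots,l_n,j_n$. Let $X$ and $X'$ be independent and distributed as $X_{j_0}$ and $X_{j_n}$. Then*

$$\iota(\gamma X,X')\lesssim\sum_{m=1}^n(s_{l_m}-a_{j_m}). \tag{9}$$

*If the walk generates $h_{ii}$, then (4) holds on $\mathcal D(\mathbf H)$.*

*Proof:* Let $V_0,\dots,V_n$ be independent of each other and of $X$, with $V_m$ distributed as $\gamma_mX_{j_m}$. Up to a nonzero constant factor, $V_{m-1}+V_m$ is distributed as the sum of two of the interference terms at receiver $l_m$. Lemma 2(a),(b) therefore give

$$e_m:=\iota(V_{m-1},V_m)\lesssim s_{l_m}-a_{j_m}.$$

It suffices to prove that $\iota(\gamma X,V_n)\lesssim e_1+\dots+e_n$. For $\gamma=-\gamma_0$, apply Lemma 2(d) to $V_0,V_1,V_2$, and then apply (c) repeatedly.

For $\gamma=\sum_{m\in\mathcal M}\gamma_m$, put

$$U_k=\sum_{m\in\mathcal M,\ m<k}\gamma_mX.$$

All terms contain the same $X$. We prove by induction that $\iota(U_k,V_k)\lesssim e_1+\dots+e_k$. The case $k=1$ is the definition of $e_1$. If $k\notin\mathcal M$, then $U_{k+1}=U_k$, and Lemma 2(c) gives the next case.

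Suppose that $0<k\in\mathcal M$. Then $k\ge3$ and $U_{k+1}=U_{k-2}+\gamma_kX$. Put $V=V_{k-1}+V_{k+1}$. Lemma 2(e) and (b), respectively, give

$$\iota(U_{k+1},V_{k-2}+V)\lesssim\iota(U_{k-2},V_{k-2})+\iota(V_k,V),$$

$$\mathsf H(V_{k-2}+V)\le e_{k-1}+\mathsf H(V).$$

Adding these inequalities and using (b) again, we obtain

$$\begin{aligned}
\mathsf H(U_{k+1}+V_{k+1})&\le\mathsf H(U_{k+1}+V_{k-2}+V)\\
&\lesssim\iota(U_{k-2},V_{k-2})+e_{k-1}+\mathsf H(V_{k-1}+V_k+V_{k+1})\\
&\le\iota(U_{k-2},V_{k-2})+e_{k-1}+e_k+e_{k+1}+\mathsf H(V_{k+1}).
\end{aligned}$$

This completes the induction and proves (9).

If the walk generates $h_{ii}$, remove all interferers except $j_n$ at receiver $i$. By Lemma 2(a),(b), we have $r_i\lesssim\iota(\gamma X_i,X_{j_n})$. Together with (8) and (9), this gives $r_i+\sum_m(r_{l_m}+r_{j_m})\lesssim nb$, and hence (4). ∎

## VI. Proofs of Theorems 1 and 2

### A. Proof of Theorem 2

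Section V-B shows that (3) and (4) are necessary.

For sufficiency, consider a reduced walk generating $h_{ii}$, and put $Q_i=\prod_mh_{l_mj_m}$. Then $P_i=Q_ih_{ii}$ is, up to sign, a sum of distinct monomials. One of them is $Q_i\gamma_0h_{ij_n}$, which contains no variable of $Q_i$. Thus $P_i$ and $Q_i$ are coprime. Moreover,

$$\deg_\mu Q_i=\sum_{m=1}^n(1-\delta_{l_m}-\delta_{j_m}),$$

so (4) is exactly the first alternative in (6).

Proposition 1 therefore achieves every rational $\boldsymbol\delta\ge0$ that satisfies (3) and (4) strictly. These points are dense in the polytope, because the origin is one of them. ∎

### B. Achievability in Theorem 1

Put $n=d+1$. First suppose that the cross gains are algebraically independent. If $h_{ii}=P_i/Q_i$ in lowest terms, then $(*_d)$ says that $\deg Q_i\ge n$ or $\deg P_i\ge n+1$. Take $\delta_i=n/(2n+1)$ for all $i$. All weights $\mu_{lj}$ then equal $1/(2n+1)$, so (6) holds and Proposition 1 gives (2).

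Now let $K=3$, and assume only $(*_d)$. Write $u_i=h_{i,i+1}$ and $v_i=h_{i,i-1}$. Choose real numbers $\omega_0,\omega_1,\omega_2$ that are linearly independent over the field generated by the entries of $\mathbf H$. For $c\in\{0,1,2\}$ and $0\le e\le d$, put

$$M_{c,e}=\omega_c\prod_{k=0}^{e-1}u_{c+k-1}\prod_{k=e}^{d-1}v_{c+k-1}.$$

Let $\mathcal A_j$ be the $\mathbb Q$-span of the $d+1$ numbers $M_{c,e}$ with $c+e\equiv j\pmod3$. Let $\mathcal B_i=u_i\mathcal A_{i+1}+v_i\mathcal A_{i-1}$.

If $c+e\equiv i+1$ and $e<d$, then $u_iM_{c,e}=v_iM_{c,e+1}\in v_i\mathcal A_{i-1}$. Hence $\dim\mathcal B_i\le d+2$. Applying $(*_d)$ to the coefficient of each $\omega_c$ shows that $\dim\mathcal A_i=d+1$ and $h_{ii}\mathcal A_i\cap\mathcal B_i=\{0\}$. Lemma 1 gives (2). ∎

### C. The converse in Theorem 1

Again put $n=d+1$. In each example below, every direct gain has a denominator of degree $n$ in lowest terms, so $(*_d)$ holds. It remains to show that $\mathsf{DoF}(\mathbf H)\le Kn/(2n+1)$.

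*The case $K\ge4$.* For user $i$, traverse the closed walk

$$i,\ i+1,\ i+2,\ i+3,\ i$$

of length two $\lfloor(n-1)/2\rfloor$ times. If $n$ is odd, continue with the walk $i,\ i+1,\ i+2$. If $n$ is even, continue with the walk $i,\ i+1,\ i+2,\ i+3,\ i+1$. The result has length $n$. Set $h_{ii}=\gamma_0h_{ij_n}$.

The denominator involves only $h_{i+1,i+2}$, $h_{i+3,i}$, and $h_{i+3,i+1}$. The numerator involves only $h_{i+1,i}$, $h_{i+3,i+2}$, and a cross gain in row $i$. The walk is therefore reduced.

As $i$ varies, each position of the walk runs through all users once. Summing (4) over $i$ gives $(2n+1)\sum_i\delta_i\le Kn$.

*The case $K=3$.* With $u_i,v_i$ as above, put

$$t=\frac{u_1u_2u_3}{v_1v_2v_3},\qquad\alpha_i=\frac{u_iu_{i-1}}{v_{i-1}},\qquad\beta_i=\frac{v_iv_{i+1}}{u_{i+1}},$$

and choose

$$h_{ii}=\begin{cases}t^k\alpha_i,&n=3k+1,\\ t^k\alpha_i+\beta_i,&n=3k+2,\\ \alpha_i/(1+t^k),&n=3k.\end{cases} \tag{10}$$

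The respective denominators are $(v_1v_2v_3)^kv_{i-1}$, $(v_1v_2v_3)^kv_{i-1}u_{i+1}$, and $(u_1u_2u_3)^k+(v_1v_2v_3)^k$.

Let $\Delta=\sum_i(s_i-a_i)$. By (8), $\Delta\lesssim3b-2\sum_ir_i$. It thus suffices to show that

$$\sum_ir_i\lesssim n\Delta. \tag{11}$$

The right-hand sides of (9) for the three cyclic shifts of a walk of length $n'$ add up to $n'\Delta$. The *forward step* $j,\ j-1,\ j+1$ has gain $u_{j-1}/v_{j-1}$, and three consecutive forward steps have gain $t$.

If $n=3k+1$, then $n$ forward steps from $i$ generate $h_{ii}$, and (11) follows.

If $n=3k+2$, Lemma 2(e) gives

$$r_i\lesssim\iota(t^k\alpha_iX_i,u_iX_{i+1})+\iota(\beta_iX_i,v_iX_{i-1}).$$

After rescaling, (9) applies to the first term with $3k+1$ forward steps. It applies to the second with the single step $i,\ i+1,\ i-1$. This gives (11).

If $n=3k$, remove interferer $i+1$ and multiply by $1+t^k$. Then add $u_iX_{i+1}$ and apply Lemma 2(e):

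$$\begin{aligned}
r_i&\lesssim\mathsf H\big(\alpha_iX_i+(1+t^k)v_iX_{i-1}\big)-a_{i-1}\\
&\lesssim\mathsf H(\alpha_iX_i+u_iX_{i+1})-a_{i-1}+\iota(v_iX_{i-1},u_iX_{i+1})+\iota(t^kv_iX_{i-1},\alpha_iX_i)\\
&\lesssim(s_{i-1}-a_{i-1})+(s_i-a_{i+1})+\iota\big(t^{k-1}(u_{i+1}/v_{i+1})X_{i-1},X_i\big).
\end{aligned}$$

The last term corresponds to $3k-2$ forward steps from $i-1$. Summing over $i$ gives (11). ∎

## VII. The degrees of the relations do not determine the DoF

The hypotheses of Lemma 1 are unchanged when a direct gain is multiplied by a nonzero rational number. One might expect such a factor to have no effect on the DoF once the walk is long. We show that this is false. Consider

$$\mathbf H_{n,c}(\tau)=\begin{pmatrix}c\tau^{n+1}&\tau&1\\ 1&c\tau^{n+1}&\tau\\ \tau&1&c\tau^{n+1}\end{pmatrix}.$$

**Theorem 3.** *Let $\tau$ be transcendental, and let $n\ge4$ with $n\equiv1\pmod3$. Let $c=p/q\ne0$ be rational, in lowest terms, with $q>0$. If $c=\pm1$, then*

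$$\mathsf{DoF}(\mathbf H_{n,c}(\tau))=\frac{3n}{2n+1}.$$

*Otherwise,*

$$\mathsf{DoF}(\mathbf H_{n,c}(\tau))\ge\frac{3n^*}{2n^*+1}>\frac{3n}{2n+1},\qquad n^*=n+\frac{\log|pq|}{2\log\big(4(n+1)|pq|\big)}.$$

For $c\ne\pm1$, the schemes of Lemma 1 are thus strictly suboptimal, since they perform exactly as for $c=1$.

The proof needs a counterpart of the interpolation step for inputs that are not built from subspaces. We apply the same random linear hash to all inputs, as Körner and Marton did for sources [15], and use the leftover hash argument [16].

**Lemma 3.** *For the channel of Theorem 3, let $W_1,W_2,W_3$ be i.i.d. and discrete, with values in $\mathbb Z[\tau]$. Put $a=H(W_i)$, $s=H(J_i)$, and $r=I(W_i;S_i)$, which do not depend on $i$. If $r>0$, then*

$$\mathsf{DoF}(\mathbf H_{n,c}(\tau))\ge\frac{3r}{2r+s-a}.$$

*Proof:* Let $R=a-r=H(W_i\mid S_i)$. If $R=0$, apply (5). Otherwise, take $N$ i.i.d. repetitions and a prime $\ell\in[2^{NR},2^{NR+1}]$.

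Fix an integer $\xi$ at which the polynomials in the support of $W_1$ take distinct values. For large $N$, the ring homomorphism $\pi:\mathbb Z[\tau]\to\mathbb F_\ell$ with $\pi(\tau)=\xi$ is injective on that support. Let $\Theta$ be uniform on $\mathbb F_\ell^N$ and independent of the inputs, and put

$$\phi(w)=\sum_{k=1}^N\Theta_k\pi(w_k),\qquad F_i=\phi(W_i^N).$$

Two distinct input sequences have the same hash with probability $1/\ell$. Jensen's inequality over $\Theta$ and the law of large numbers give

$$H(F_i\mid S_i^N,\Theta)\ge\mathbb E\Big[-\log\big(\mathbb P(W_i^N\mid S_i^N)+1/\ell\big)\Big]\ge NR-o(N).$$

Both $H(F_i\mid S_i^N,\Theta)$ and $H(F_i\mid\Theta)$ are at most $\log\ell$, so both equal $NR+o(N)$.

Let $E=(\Theta,F_1,F_2,F_3)$. The inputs remain independent given $E$, and the chain rule gives

$$H(W_i^N\mid E)=Nr+o(N),\qquad H(W_i^N\mid S_i^N,E)=o(N).$$

Since $\phi(J_i^N)=\xi F_{i+1}+F_{i-1}$, we also have

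$$H(J_i^N\mid E)=H(J_i^N,F_{i+1}\mid\Theta)-H(F_{i+1},F_{i-1}\mid\Theta)\le N(s-R)+o(N).$$

It follows that

$$I(W_i^N;S_i^N\mid E)=Nr+o(N),\qquad H(S_i^N\mid E)\le N(2r+s-a)+o(N).$$

To remove the conditioning, concatenate independent blocks drawn from the conditional laws given $E=e$. Use each $e$ in a fixed proportion of the blocks, arbitrarily close to $\mathbb P(E=e)$. Map the resulting vectors to $\mathbb R$ by one linear functional that is injective on the finite supports of all inputs, interference terms, and outputs. This preserves the entropies. Now apply (5) and let $N\to\infty$. ∎

*Proof of Theorem 3:* Let $c=\pm1$. The direct gains are generated by $n$ forward steps, as in the first case of (10). Summing (4) gives the upper bound. For equality, apply Lemma 1 with $\mathcal A_i$ spanned by $1,\dots,\tau^{n-1}$ and $\mathcal B_i$ spanned by $1,\dots,\tau^n$.

Now let $|pq|\ge2$. We use polynomials whose neighboring coefficients have very different ranges. Adding two such coefficients costs almost no entropy, whereas the factor $c$ yields a fixed gain per coefficient.

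Put $\Lambda=3(n+1)|pq|$ and $\varepsilon=\log(1+1/\Lambda)$, and take $L>n+1$. Let the $C_k$ be independent and uniform on $\{0,\dots,\Lambda^{L-|k|}-1\}$ for $|k|\le L$, and let $C_k=0$ otherwise. Each input is distributed as $\sum_kC_k\tau^{L+k}$. With $f_k=H(C_k)$, we have $a=\sum_kf_k$.

The coefficients of $J_i$ are the independent variables $C'_{k-1}+C''_k$, where primes denote independent copies. They vanish unless $-L<k\le L$. In that range, the $k$th has entropy at most $\max\{f_{k-1},f_k\}+\varepsilon$. Hence

$$s\le a+L\log\Lambda+2L\varepsilon. \tag{12}$$

The coefficients of $S_i$ are the independent variables

$$D_k=cC_{k-n-1}+C'_{k-1}+C''_k,$$

and $H(D_k)\ge\max\{f_k,f_{k-n-1}\}$.

To improve this bound, let $U,V$ be independent and integer-valued. The sum $pU+qV$ determines $U$ modulo $q$ and $V$ modulo $|p|$. Therefore

$$H(cU+V)\ge\max\big\{H(U\bmod q)+H(V),\ H(V\bmod|p|)+H(U)\big\}.$$

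For $|k|<L$, the variable $C_k$ is uniform modulo both $q$ and $|p|$. Thus

$$\begin{aligned}
H(D_k)&\ge f_k+\log q&&\text{for }n+2-L\le k\le0,\\
H(D_k)&\ge f_{k-n-1}+\log|p|&&\text{for }n+1\le k\le L-1.
\end{aligned}$$

For the remaining indices, use $f_k$ if $k\le n$ and $f_{k-n-1}$ if $k>n$. Summing over $k$ gives

$$H(S_i)\ge a+L\log\Lambda+n(L-n)\log\Lambda+(L-n-1)\log|pq|. \tag{13}$$

Since $r=H(S_i)-s$, (12) and (13) imply

$$\liminf_{L\to\infty}\frac r{s-a}\ \ge\ n+\frac{\log|pq|-2(n+1)\varepsilon}{\log\Lambda+2\varepsilon}\ \ge\ n^*.$$

The last step uses $2(n+1)\varepsilon\le\frac{2\log e}{3|pq|}<\frac12\log|pq|$ and $(1+1/\Lambda)^2\le4/3$. Lemma 3 completes the proof. ∎

## VIII. Application to integer channel matrices

Proposition 2 makes no independence assumption, so it also applies to rational matrices. We do not obtain their exact DoF, but for one fully connected family the bounds are very close.

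**Proposition 3.** *Let $\tau\ge2$ be an integer, let $n\ge1$ with $n\equiv1\pmod3$, and put $\eta=\log(1+1/\tau)/\log\tau$. Then*

$$\frac{3(n-\eta)}{2n+1-\eta}\ \le\ \mathsf{DoF}(\mathbf H_{n,1}(\tau))\ \le\ \frac{3n}{2n+1}.$$

*Proof:* The upper bound follows by summing (4) for the three forward walks of length $n$.

For the lower bound, let the $W_i$ be uniform on $\{0,\dots,M-1\}$, with $M=\lceil\tau^{n+1}/(\tau+1)\rceil$. Then $0\le J_i<\tau^{n+1}$, so $S_i$ determines $W_i$ and $H(S_i)\le\log M+(n+1)\log\tau$. Since $\log M\ge(n-\eta)\log\tau$, the claim follows from (5). ∎

For example, $1.3333\le\mathsf{DoF}(\mathbf H_{4,1}(1000))\le4/3$.
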